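\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\def\M{\mathcal{M}}
\def\X{\mathcal{X}}
\def\T{\mathcal{T}}
\def\R{\mathbb{R}}
\def\id{\mathrm{id}}
\def\grad{\mathrm{grad}}
\def\hess{\mathrm{Hess}}
\def\Exp{\mathrm{Exp}}
\def\Retr{\mathrm{Retr}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{\textbf{Convergence of Riemannian nonlinear acceleration\\
via first-order estimates}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the convergence theorem of Han, Mishra,
Jawanpuria and Gao for extrapolated Riemannian gradient descent. The
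regularization term of the method absorbs the second-order errors, so the proof
needs neither curvature comparison nor a perturbation bound for the weights.
The resulting estimate implies the original one term by term.
\end{abstract}

\section{Introduction}

Let $f$ be a smooth function on a Riemannian manifold $\M$. We are concerned
with the problem
\begin{equation}
  \min_{x\in\M} f(x)
\end{equation}
near a local minimizer $x^*$. Han, Mishra, Jawanpuria and Gao \cite{han}
introduced Riemannian nonlinear acceleration (RiemNA), which replaces the
iterates $x_0,\dots,x_k$ of Riemannian gradient descent (RGD) by a weighted
geodesic average. The weights solve a regularized least-squares problem, as in
the Euclidean method of \cite{rna}. The main result, \cite[Theorem~1]{han},
bounds the error of this average by a regularized Chebyshev quantity, with a
geometric remainder of order $d^3(x_0,x^*)$.

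The proof in \cite{han} runs the method a second time on linearized iterates,
estimates the difference between the two weight vectors, and compares three
geodesic averages. The cubic remainder comes from a long induction built on
curvature-dependent distortion inequalities.

This leads us to ask \textit{whether a cubic remainder really requires cubic
control of the geometry}. It does not. We contribute the following.
\begin{itemize}
  \item We prove a bound that implies \cite[Theorem~1]{han}, using one weight
  vector and one average. The tools are Taylor's formula, the triangle
  inequality and the spectral theorem.
  \item We show that the cubic remainder can be taken to be zero near $x^*$,
  for every value of the regularization parameter, provided the averaging stays
  in the neighbourhood under consideration. An example shows that such a
  proviso is needed for uniformity.
  \item We obtain the asymptotic Chebyshev rate for a wider range of
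  regularization parameters, and we cover general retractions by the same
  argument.
\end{itemize}

\section{Related work on the analysis of extrapolation}

The analysis in \cite{han} extends that of Scieur, d'Aspremont and Bach
\cite{rna}, who split the error into linear, stability and nonlinearity terms.
They already use part of the penalty to offset the stability term. Closest to
our argument are the later Euclidean analyses of a variant with constrained
weights, in \cite[Theorem~3.2]{online}, \cite{bollapragada} and
\cite[Proposition~2.2]{barre}. From them we take the idea of testing the
least-squares objective at a Chebyshev polynomial instead of comparing
minimizers. Their bounds keep an additive second-order error, so they do not by
themselves yield the remainder in \cite{han}. Lemma~\ref{lem:absorb} below
removes this error. On manifolds, Li and Bao \cite{libao} prove local linear
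convergence of Anderson mixing with bounded coefficients, and related schemes
appear in \cite{aksenov,lu}. These works concern different algorithms.

On the geometric side, comparing repeated geodesic averages with affine ones is
a standard device in subdivision \cite{wallner}. Linearization in the tangent
space at the minimizer, and telescoping a running average after multiplying by
its total weight, are used in \cite{tripuraneni} and
\cite[Proposition~3]{han}. We add the observation that, seen from the incoming
iterate, each averaging step is an exact linear relation without denominators.
This makes our estimate linear in the weights. For nearby points, much finer
expansions than our Lemma~\ref{lem:distortion} are known \cite{pennec}. None of
the results cited in this section is used in our proofs.

\section{Preliminaries}

\paragraph{Basic Riemannian geometry.}
We use the standard notions in \cite{boumal}. Throughout, $\X$ is a compact
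neighbourhood of $x^*$ with unique geodesics. That is, any $x,y\in\X$ are joined
by exactly one geodesic $[0,1]\to\X$, this geodesic is minimizing, and its
initial velocity $\Exp_x^{-1}(y)$ is smooth in $(x,y)$. Every sufficiently
small closed ball around $x^*$ qualifies, so compactness is no restriction for
statements about $x_0\to x^*$. Parallel transport $\Gamma_x^y$ along the
geodesic is a linear isometry, smooth in $(x,y)$. Outside $\X$, we let
$\Exp_x^{-1}(y)$ be the initial velocity of any minimizing geodesic. For
$x\in\X$ we write $\Delta_x=\Exp_{x^*}^{-1}(x)$, so that
$\|\Delta_x\|=d(x,x^*)$. Base points are omitted from norms.

\paragraph{Function classes.}
We say that $f$ has geodesic Lipschitz gradient and Hessian if
$\|\Gamma_y^x\grad f(y)-\grad f(x)\|$ and
$\|\Gamma_y^x\,\hess f(y)\,\Gamma_x^y-\hess f(x)\|$ are at most a constant
times $d(x,y)$ on $\X$.

\paragraph{Metric distortion.}
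The next lemma follows from smoothness alone, and it is our only distortion
estimate. The proofs for this section and Section~\ref{sec:main} are in
Appendix~\ref{app:main}.

\begin{lemma}\label{lem:distortion}
There is a constant $K$ such that, for all $x,y\in\X$,
\begin{enumerate}
  \item[(1).] $\|\Gamma_x^{x^*}\Exp_x^{-1}(y)-(\Delta_y-\Delta_x)\|
  \le K\|\Delta_x\|\,\|\Delta_y\|$,
  \item[(2).] $\|\Gamma_y^{x^*}\Gamma_x^y-\Gamma_x^{x^*}\|\le K\|\Delta_y\|$.
\end{enumerate}
\end{lemma}

\section{Riemannian nonlinear acceleration}

We recall the method of \cite{han}. For $c\in\R^{k+1}$ with $c^\top1=1$, put
$\theta_i=\sum_{j=0}^i c_j$. Provided $\theta_1,\dots,\theta_k\ne0$, put
$\gamma_i=c_i/\theta_i$ for $1\le i\le k$ and define
\begin{equation}
  \tilde x_0=x_0,\qquad
  \tilde x_i=\Exp_{\tilde x_{i-1}}\big(\gamma_i\,
  \Exp^{-1}_{\tilde x_{i-1}}(x_i)\big),\qquad
  \bar x_{c,x}=\tilde x_k. \tag{Avg}\label{eq:avg}
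\end{equation}
Step $i$ traverses a geodesic segment from $\tilde x_{i-1}$ to $\tilde x_i$. We
say that \emph{the averaging stays in $\X$} if all $k$ segments lie in $\X$.
Algorithm~\ref{alg} specifies the weights, which may be negative. Statements
about its output refer to runs in which \eqref{eq:avg} is defined.

\begin{algorithm}[h]
\caption{RiemNA \cite{han}}\label{alg}
\begin{algorithmic}[1]
  \STATE \textbf{Input:} Points $x_0,\dots,x_{k+1}$ and a parameter $\lambda>0$.
  \STATE Set $r_i=\Gamma_{x_i}^{x_k}\Exp_{x_i}^{-1}(x_{i+1})$ for $i=0,\dots,k$.
  \STATE Let $c^*$ minimize
  $J(c)=\big(\|\sum_{i=0}^k c_ir_i\|^2+\lambda\|c\|_2^2\big)^{1/2}$ subject to
  $c^\top1=1$.
  \STATE \textbf{Output:} $\bar x_{c^*,x}$, given by \eqref{eq:avg}.
\end{algorithmic}
\end{algorithm}

\section{Convergence acceleration for Riemannian gradient descent}
\label{sec:main}

We work in the setting of \cite[Section~5]{han}. The iterates are
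$x_{i+1}=\Exp_{x_i}(-\eta\,\grad f(x_i))$, and the self-adjoint operator
$G=\id-\eta\,\hess f(x^*)$ satisfies $0\preceq G\preceq\sigma\,\id$ with
$\sigma<1$. Write
\[
  \delta=d(x_0,x^*)>0,\qquad \bar\lambda=\lambda/\delta^2 .
\]

\begin{assumption}\label{as:iter}
The point $x^*$ is a local minimizer of $f$, the iterates lie in $\X$, and
$d(x_i,x^*)=O(\delta)$.
\end{assumption}

\begin{assumption}\label{as:f}
The gradient and the Hessian of $f$ are geodesic Lipschitz.
\end{assumption}

Constants in $O(\cdot)$, and the threshold in ``small $\delta$'', may depend on
$\M,\X,f,\eta,k$ and the constant in Assumption~\ref{as:iter}. They do not
depend on $x_0$, on $\lambda$ or on the weights.

\begin{definition}[Regularized Chebyshev value \cite{rna}]\label{def:S}
For $c\in\R^{k+1}$ let $p_c(\xi)=\sum_{i=0}^k c_i\xi^i$ and
$\|p_c\|_\infty=\max_{\xi\in[0,\sigma]}|p_c(\xi)|$. Set
\[
  S=S^{[0,\sigma]}_{k,\bar\lambda}
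  =\min_{c^\top1=1}\big(\|p_c\|_\infty^2+\bar\lambda\|c\|_2^2\big)^{1/2}.
\]
\end{definition}

\paragraph{The bound to be proved.}
Theorem~1 of \cite{han} states that
\begin{equation}\label{eq:target}
\begin{aligned}
  d(\bar x_{c^*,x},x^*)\le{}&\frac{\delta S}{1-\sigma}
  \sqrt{1+\frac{C_1^2\delta^2
  \big(\frac{2\delta}{1-\sigma}\psi+\psi^2\big)^2}{\lambda^3}}\\
  &+C_1\sqrt{\frac{\sum_{i=0}^k d^2(x_i,x_{i+1})+\lambda}{(k+1)\lambda}}\;
  \sum_{i=0}^k\sum_{j=0}^i\|\varepsilon_j\|+\epsilon
\end{aligned}
\end{equation}
for some $\psi$ of order $\delta^2$ and some $\epsilon$ of order $\delta^3$.
Here $C_1\ge1$ is a distortion constant of $\X$, $\varepsilon_0=0$, and
$\varepsilon_j=\Delta_{x_j}-G\Delta_{x_{j-1}}$. The second term is explicit and
can vanish, so it cannot be used to cover an unspecified $O(\delta^2)$ error.
We nevertheless compute only to that accuracy.

\paragraph{Error from linearization and averaging.}
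The next two lemmas move the residuals and the average to $T_{x^*}\M$.

\begin{lemma}[Iterates and residuals]\label{lem:lin}
Under Assumptions~\ref{as:iter}, \ref{as:f}, for small $\delta$ and
$0\le i\le k$,
\[
  \Delta_{x_i}=G^i\Delta_{x_0}+O(\delta^2),\qquad
  \Gamma_{x_k}^{x^*}r_i=(G-\id)\Delta_{x_i}+O(\delta^2).
\]
\end{lemma}

\begin{lemma}[Averaging]\label{lem:avg}
Under Assumption~\ref{as:iter}, for small $\delta$ and any weights $c$ for
which the averaging stays in $\X$,
\[
  \Big\|\Delta_{\bar x_{c,x}}-\sum_{i=0}^k c_i\Delta_{x_i}\Big\|
  =O(\delta^2)\,\|c\|_2 .
\]
\end{lemma}

\paragraph{Absorbing the error into the penalty.}
Once the residuals are combined with weights $c$, all of these errors have the
form $O(\delta^2)\|c\|_2$. The algorithm penalizes exactly this norm. In the
following purely algebraic statement, $D$ stands for $1-\sigma$ times the error
of the output.

\begin{lemma}[Absorption]\label{lem:absorb}
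Let $c^*$ minimize $J$ subject to $c^\top1=1$. Suppose that $D,\omega\ge0$
satisfy
\begin{equation}\label{eq:hyp}
  \Big\|\sum_i c_ir_i\Big\|\le\delta\|p_c\|_\infty+\omega\|c\|_2
  \ \text{ for all } c,
  \qquad
  D\le\Big\|\sum_i c_i^*r_i\Big\|+\omega\|c^*\|_2 .
\end{equation}
Then
\begin{equation}\label{eq:key}
  D^2+\frac{\lambda}{k+1}\le
  \Big(1+\frac{\omega}{\sqrt\lambda}\Big)^4\delta^2S^2 .
\end{equation}
If also $\omega\le\delta/(18(k+1))$, then
$D\le\delta S\sqrt{1+9(2k+3)\,\delta^4\omega^2/\lambda^3}$.
\end{lemma}

The spare term $\lambda/(k+1)$ in \eqref{eq:key} pays for the part of the
right-hand side that is linear in $\omega$. This is why no finer geometry is
needed for the main theorem.

\begin{theorem}[Convergence of RiemNA with RGD iterates]\label{thm:main}
Under Assumptions~\ref{as:iter}, \ref{as:f}, let $\lambda>0$, let $\gamma_i$ be
the ratios in \eqref{eq:avg} for $c^*$, and put
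$\Lambda=\prod_{i=1}^k(1+2|\gamma_i|)$. The output of Algorithm~\ref{alg}
satisfies
\begin{equation}\label{eq:main}
  d(\bar x_{c^*,x},x^*)\le\frac{\delta S}{1-\sigma}
  \sqrt{1+\frac{\delta^4\psi^2}{\lambda^3}}+\epsilon,
\end{equation}
where $0\le\psi=O(\delta^2)$ and $\epsilon=O(\Lambda^3\delta^3)$. If the
averaging stays in $\X$, then $\epsilon=O(\delta^3)$ whatever the value of
$\Lambda$, and $\epsilon=0$ for small $\delta$. In all cases \eqref{eq:target}
holds with the same $\psi$ and $\epsilon$.
\end{theorem}

\begin{remark}\label{rem:weights}
Theorem~\ref{thm:main} adds no hypothesis to \cite[Theorem~1]{han}. The
remainder there comes from \cite[Lemma~4]{han}, whose proof includes the ratios
$\gamma_i$ in its constants and also treats the $\tilde x_i$ as points of $\X$.
Theorem~\ref{thm:main} gives a cubic remainder if the constants may depend on
the $\gamma_i$, and separately if the averaging stays in $\X$. For fixed
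$\lambda$ neither convention is needed: as $\delta\to0$ we have $r_i\to0$, so
$c_i^*\to1/(k+1)$ and $\Lambda$ stays bounded. If $\lambda$ varies and both
conventions are dropped, then \eqref{eq:target} is false, as
Appendix~\ref{app:circle} shows.
\end{remark}

The asymptotic rate can be read off from \eqref{eq:key}.

\begin{proposition}[Asymptotic rate]\label{prop:rate}
In the setting of Theorem~\ref{thm:main} with $\sigma>0$, let $\delta\to0$
along runs in which $\Lambda$ is bounded or the averaging stays in $\X$. If
$\lambda/\delta^2\to0$ and $\delta^4/\lambda\to0$, then
\[
  \limsup_{\delta\to0}\frac{d(\bar x_{c^*,x},x^*)}{\delta}
  \le\frac1{1-\sigma}\,\frac{2}{\beta^{-k}+\beta^k},\qquad
  \beta=\frac{1-\sqrt{1-\sigma}}{1+\sqrt{1-\sigma}} .
\]
\end{proposition}

\begin{remark}
For $\lambda$ of exact order $\delta^s$, this allows $s\in(2,4)$, compared with
$s\in(2,\frac83)$ in \cite[Proposition~2]{han}. In Euclidean space, the wider
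range corresponds to \cite[Proposition~4.3]{online}.
\end{remark}

\section{Convergence under general retraction and vector transport}

Since first-order information suffices, we may replace $\Exp$ by a retraction
$\Retr$ and $\Gamma$ by a vector transport $\T$ in RGD, in \eqref{eq:avg} and
in Algorithm~\ref{alg}. We keep the condition on $G$, and now set
$\delta=\|\Retr_{x^*}^{-1}(x_0)\|$.

\begin{assumption}\label{as:retr}
On $\X$, the retraction is smooth with a smooth inverse, the Hessian of $f$ is
Lipschitz along retraction curves, and
$\|\T_x^y-\Gamma_x^y\|=O(\|\Retr_x^{-1}(y)\|)$.
\end{assumption}

\begin{theorem}[Convergence under retraction and vector transport]
\label{thm:retr}
Under Assumptions~\ref{as:iter}, \ref{as:retr}, consider runs with
$\Lambda\le\Lambda_0$, and let constants depend also on $\Lambda_0$, $\Retr$
and $\T$. For small $\delta$, the bound \eqref{eq:main} holds with
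$\psi=O(\delta^2)$ and $\epsilon=0$. Proposition~\ref{prop:rate} holds along
such runs.
\end{theorem}

This gives the bound of \cite[Theorem~2]{han}, where the $\gamma_i$ are again
treated as constants. That bound has further nonnegative terms, and a constant
$a_0^{-2}\ge1$ in place of the $1$ under the root.

\section{Concluding remarks}

The convergence bound for RiemNA follows from the two inequalities
\eqref{eq:hyp}, and the manifold enters them only through
$\omega=O(\delta^2)$. The same bound therefore holds near $x^*$ for any
averaging rule that satisfies Lemma~\ref{lem:avg}. As in \cite{han}, the result
is local and the depth $k$ is fixed. We have not tried to optimize the
dependence of the constants on $k$.

\appendix

\section{Main proofs}\label{app:main}

\subsection{Proof of Lemma \ref{lem:distortion}}

\begin{proof}
Use $u=\Delta_x$ and $v=\Delta_y$ as coordinates. They range over a compact set
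that is star-shaped about $0$. The smooth function
$E(u,v)=\Gamma_x^{x^*}\Exp_x^{-1}(y)-(v-u)$ satisfies $E(0,v)=0$. It also
satisfies $E(u,0)=0$, because the velocity of a geodesic is parallel along it.
Hence
\[
  E(u,v)=\int_0^1\!\!\int_0^1
  \mathrm D_1\mathrm D_2E(su,tv)[u,v]\,ds\,dt,
\]
and compactness gives (1). Likewise,
$\Gamma_y^{x^*}\Gamma_x^y\Gamma_{x^*}^x-\id$ is smooth in $(u,v)$ and vanishes
at $v=0$, which gives (2).
\end{proof}

\subsection{Proof of Lemma \ref{lem:lin}}

\begin{proof}
Since $\grad f(x^*)=0$, integrating the Lipschitz Hessian along the geodesic
from $x^*$ to $x$ gives
$\Gamma_x^{x^*}\grad f(x)=\hess f(x^*)\Delta_x+O(\|\Delta_x\|^2)$. A gradient
step thus has length $O(\delta)$ and lies in $\X$ for small $\delta$. Therefore
\[
  \Gamma_{x_i}^{x^*}\Exp_{x_i}^{-1}(x_{i+1})
  =-\eta\,\Gamma_{x_i}^{x^*}\grad f(x_i)
  =(G-\id)\Delta_{x_i}+O(\|\Delta_{x_i}\|^2).
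\]
By Lemma~\ref{lem:distortion}(2), the left-hand side is
$\Gamma_{x_k}^{x^*}r_i+O(\delta^2)$, which proves the second claim. By
Lemma~\ref{lem:distortion}(1) and $\|\Delta_{x_{i+1}}\|=O(\|\Delta_{x_i}\|)$,
it is also $\Delta_{x_{i+1}}-\Delta_{x_i}+O(\|\Delta_{x_i}\|^2)$. So
$\varepsilon_{i+1}=\Delta_{x_{i+1}}-G\Delta_{x_i}=O(\|\Delta_{x_i}\|^2)$, and
iterating proves the first claim.
\end{proof}

\subsection{Proof of Lemma \ref{lem:avg}}

\begin{proof}
Let $g$ be the geodesic of step $i$, with $g(0)=\tilde x_{i-1}$, $g(1)=x_i$ and
$g(\gamma_i)=\tilde x_i$. It lies in $\X$ on the smallest interval containing
$0$, $1$ and $\gamma_i$, so $\Exp_{x_i}^{-1}(g(t))=(t-1)g'(1)$ there. Since
$\theta_i(1-\gamma_i)=\theta_{i-1}$, we get the exact relation
\[
  \theta_i\,\Exp_{x_i}^{-1}(\tilde x_i)
  =\theta_{i-1}\,\Exp_{x_i}^{-1}(\tilde x_{i-1}).
\]
Transport it to $x^*$ and apply Lemma~\ref{lem:distortion}(1) to each side.
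With $z_i=\theta_i\Delta_{\tilde x_i}$, this gives
\[
  \|z_i-z_{i-1}-c_i\Delta_{x_i}\|
  \le K\|\Delta_{x_i}\|\,(\|z_i\|+\|z_{i-1}\|).
\]
Put $A=\sum_{j=0}^k\|\Delta_{x_j}\|=O(\delta)$ and $Z=\max_j\|z_j\|$. Summing
from $z_0=c_0\Delta_{x_0}$ yields
\[
  \Big\|z_i-\sum_{j=0}^i c_j\Delta_{x_j}\Big\|\le2KAZ
  \qquad(0\le i\le k).
\]
In particular $Z\le A\|c\|_2+2KAZ$, so $Z\le2A\|c\|_2$ once $4KA\le1$. Since
$z_k=\Delta_{\bar x_{c,x}}$, the case $i=k$ proves the lemma with the bound
$4KA^2\|c\|_2$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:absorb}}

\begin{proof}
Let $t=\omega/\sqrt\lambda$, and let $b$ attain the minimum in
Definition~\ref{def:S}, so that
$\delta^2\|p_b\|_\infty^2+\lambda\|b\|_2^2=\delta^2S^2$. By \eqref{eq:hyp} and
the triangle inequality in $\R^2$,
\begin{align*}
  \big(D^2+\lambda\|c^*\|_2^2\big)^{1/2}
  &\le J(c^*)+\omega\|c^*\|_2\le(1+t)J(c^*),\\
  J(c^*)\le J(b)&\le\delta S+\omega\|b\|_2\le(1+t)\,\delta S .
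\end{align*}
The entries of $c^*$ sum to $1$, so $\|c^*\|_2^2\ge1/(k+1)$, and \eqref{eq:key}
follows.

For the last claim, put $h=2t+t^2$ and $\nu=\min\{1,\bar\lambda\}/(2k+2)$. The
polynomial $\xi^k$ shows that $S^2\le1+\bar\lambda$. Hence
$\lambda/(k+1)\ge\nu\delta^2S^2$, and \eqref{eq:key} gives
\[
  D^2\le\delta^2S^2\,(1+2h+h^2-\nu).
\]
If $\bar\lambda\ge1$, then $t\le\omega/\delta\le\nu/9$. So
$2h+h^2\le9t\le\nu$ and $D\le\delta S$. If $\bar\lambda<1$, then
$h=(2\omega\sqrt\lambda+\omega^2)/\lambda\le3\delta\omega/\lambda$. Using
$2h-\nu\le h^2/\nu$, we obtain
\[
  2h+h^2-\nu\le\Big(1+\frac1\nu\Big)h^2
  \le\frac{2k+3}{\bar\lambda}\,h^2
  \le\frac{9(2k+3)\,\delta^4\omega^2}{\lambda^3}. \qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Suppose first that the averaging stays in $\X$ and that $\delta\le\delta_0$,
for a small constant $\delta_0$. By Lemma~\ref{lem:lin}, for every $c$,
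\begin{equation}\label{eq:two}
\begin{aligned}
  \Gamma_{x_k}^{x^*}\sum_i c_ir_i
  &=(G-\id)\sum_i c_i\Delta_{x_i}+O(\delta^2)\|c\|_2\\
  &=(G-\id)\,p_c(G)\Delta_{x_0}+O(\delta^2)\|c\|_2 .
\end{aligned}
\end{equation}
The spectrum of $G$ lies in $[0,\sigma]$. Hence $\|p_c(G)\|\le\|p_c\|_\infty$
and $(1-\sigma)\|v\|\le\|(G-\id)v\|\le\|v\|$ for all $v$. The second line of
\eqref{eq:two} now gives the first inequality in \eqref{eq:hyp}. The first line
and Lemma~\ref{lem:avg} give the second, with
$D=(1-\sigma)\,d(\bar x_{c^*,x},x^*)$ and a common $\omega=O(\delta^2)$. For
$\delta_0$ small we have $\omega\le\delta/(18(k+1))$. Lemma~\ref{lem:absorb}
then gives \eqref{eq:main} with $\psi=3\sqrt{2k+3}\,\omega$ and $\epsilon=0$.

In the remaining cases we take $\psi=0$ and $\epsilon=d(\bar x_{c^*,x},x^*)$.
If the averaging stays in $\X$ and $\delta>\delta_0$, then
$\epsilon\le\operatorname{diam}(\X)\,(\delta/\delta_0)^3=O(\delta^3)$, and
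$\Lambda\ge1$. Suppose finally that the averaging leaves $\X$. Let
$\rho=\max_i d(x_i,x^*)=O(\delta)$, and fix $\rho_0>0$ such that $\X$ contains
the closed ball of radius $\rho_0$ around $x^*$. If
$d(\tilde x_{i-1},x^*)\le m$ with $m\ge\rho$, then segment $i$ has length at
most $2|\gamma_i|m$. By induction, all segments lie within $\Lambda\rho$ of
$x^*$. Thus $\Lambda\rho>\rho_0$, and
$\epsilon\le\Lambda\rho\le(\Lambda\rho)^3/\rho_0^2=O(\Lambda^3\delta^3)$.

The bound \eqref{eq:main} implies \eqref{eq:target}, because
$\delta\psi\le C_1\big(\frac{2\delta}{1-\sigma}\psi+\psi^2\big)$ and the second
term of \eqref{eq:target} is nonnegative.
\end{proof}

\subsection{Proof of Proposition \ref{prop:rate}}

\begin{proof}
If $\Lambda$ is bounded, then eventually $\Lambda\rho\le\rho_0$ in the
preceding proof, and the averaging stays in $\X$. So in both cases
\eqref{eq:key} applies, with $\omega/\sqrt\lambda\to0$. Let $T_k$ be the
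Chebyshev polynomial of the first kind, and let $a$ be the coefficient vector
of $T_k(2\xi/\sigma-1)/T_k(2/\sigma-1)$. Then $a^\top1=1$ and
\begin{equation}\label{eq:cheb}
  S^2\le T_k(2/\sigma-1)^{-2}+\bar\lambda\|a\|_2^2 .
\end{equation}
Since $2/\sigma-1=(\beta+\beta^{-1})/2$, we have
$T_k(2/\sigma-1)=(\beta^k+\beta^{-k})/2$. Letting $\bar\lambda\to0$ finishes
the proof.
\end{proof}

\section{Proofs under general retraction and vector transport}

\begin{proof}[Proof of Theorem \ref{thm:retr}]
Identify a point $x$ with its coordinate $\Retr_{x^*}^{-1}(x)$. This chart has
differential $\id$ at $x^*$. For points $x,y$ and vectors $v$ of size
$O(\delta)$, Taylor's formula and Assumption~\ref{as:retr} give, up to errors
$O(\delta^2)$,
\begin{gather*}
  \Retr_x(v)\approx x+v,\qquad \Retr_x^{-1}(y)\approx y-x,\qquad
  \T_x^yv\approx\Gamma_x^yv\approx v,\\
  \grad f(x)\approx\hess f(x^*)\,x,\qquad d(x,x^*)\approx\|x\| .
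\end{gather*}
Hence $x_i=G^ix_0+O(\delta^2)$ and
$\Gamma_{x_k}^{x^*}r_i=(G-\id)x_i+O(\delta^2)$. So \eqref{eq:two} holds with
$x_i$ in place of $\Delta_{x_i}$. As the $\gamma_i$ are bounded, induction
gives $\tilde x_i=O(\delta)$ and
$\tilde x_i=(1-\gamma_i)\tilde x_{i-1}+\gamma_ix_i+O(\delta^2)$. Multiplying by
$\theta_i=O(\|c^*\|_2)$ and summing yields
$\bar x_{c^*,x}=\sum_i c_i^*x_i+O(\delta^2)\|c^*\|_2$. Passing from
$\|\bar x_{c^*,x}\|$ to $d(\bar x_{c^*,x},x^*)$ costs an error of the same
form, since $\|c^*\|_2\ge(k+1)^{-1/2}$. Thus \eqref{eq:hyp} holds with
$D=(1-\sigma)\,d(\bar x_{c^*,x},x^*)$ and $\omega=O(\delta^2)$. Both claims
follow from Lemma~\ref{lem:absorb} and \eqref{eq:cheb}.
\end{proof}

\section{Dependence of the remainder on the weights}\label{app:circle}

This example justifies the last sentence of Remark~\ref{rem:weights} and is not
used elsewhere. Let $\M=\R/2\pi\mathbb Z$ and $\X=[-1,1]$, and let $f$ be
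smooth with $f(x)=x^2/2$ on $\X$. Take $k=2$, $\sigma\in(\frac12,1)$ and
$\eta=1-\sigma$. Then $x_i=\sigma^i\delta$ and every $\varepsilon_j$ is zero.

Put $v=(1,\sigma,\sigma^2)^\top$ and $\lambda=\alpha(1-\sigma)^2\delta^2$. By
Lagrange multipliers, $c^*$ is a positive multiple of
$(vv^\top+\alpha I)^{-1}1$, and hence of
$1-\frac{v^\top1}{\alpha+\|v\|_2^2}\,v$. So $\theta_1=c_0^*+c_1^*$ vanishes
exactly at
\[
  \alpha=\alpha_\sigma
  :=\tfrac12(1+\sigma+\sigma^2)(1-\sigma)(2\sigma-1)>0 .
\]
For $\alpha\ne\alpha_\sigma$ the output is defined. As $1-\gamma_2=\theta_1$
and $\M$ has diameter $\pi$, it lies within $\pi|\theta_1|$ of $x_2$. It
therefore tends to $\sigma^2\delta$ as $\alpha\to\alpha_\sigma$.

Suppose that \eqref{eq:target} held for all these runs, with $\psi=O(\delta^2)$
and $\epsilon=O(\delta^3)$ uniformly in $\lambda$. Insert \eqref{eq:cheb}, let
$\alpha\to\alpha_\sigma$, divide by $\delta$, and let $\delta\to0$. This gives
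\[
  (1-\sigma)^2\sigma^4
  \le T_2(2/\sigma-1)^{-2}+(1-\sigma)^2\alpha_\sigma\|a\|_2^2 .
\]
As $\sigma\downarrow\frac12$, we have $\alpha_\sigma\to0$ while $a$ stays
bounded. The limit reads $8^{-2}\le T_2(3)^{-2}=17^{-2}$, which is false.

\end{document}
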